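\documentclass[12pt]{article}
\usepackage{mathtools}
\usepackage{cite}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{On the one-step convergence of the circumcentered--reflection method with random sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

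\begin{abstract}
\noindent
The circumcentered--reflection method converges linearly to the projection of a point onto an intersection of $m$ affine subspaces, at a rate that deteriorates with the angles between them. For hyperplanes it is known to finish in one step. We prove that one step suffices for arbitrary affine subspaces if the reflections are repeated in random order. When all codimensions are at most $c$, the circumcenter of $O(mc^2\log(m/\delta))$ successive reflections of almost any point is exactly its projection, with probability at least $1-\delta$. This number depends neither on the angles nor on the dimension of the space, and it is sharp in $m$, $c$ and $\delta$ up to an absolute constant. The subspaces need not intersect: the same reflections decide feasibility and give the nearest least squares solution. For $m\ge3$, every periodic order can fail, however long it is followed.

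\medskip
\noindent\textbf{Keywords:} reflection; circumcenter; best approximation problem; inconsistent feasibility; finite convergence; random walk.
\end{abstract}

\section{Introduction}

We study the best approximation problem for finitely many affine subspaces, without assuming that they meet. Let $U_i\subset\RR^n$, $i\in I\coloneqq\{1,\ldots,m\}$, be nonempty affine subspaces whose codimensions are bounded by an integer $c\ge1$. Put
\[
S\coloneqq\bigcap_{i\in I}U_i,\qquad S^*\coloneqq\argmin_{z\in\RR^n}\sum_{i\in I}\dist(z,U_i)^2 .
\]
The set $S^*$ is a nonempty affine subspace, and it equals $S$ whenever $S\neq\emptyset$. Given $x\in\RR^n$, the problem reads
\begin{equation}\label{problem}
\text{Find }\bar x\in S^*\text{ such that }\|\bar x-x\|=\min_{s\in S^*}\|s-x\|.
\end{equation}
Its solution is the orthogonal projection $P_{S^*}(x)$. The reflection through $U_i$ is $R_{U_i}\coloneqq2P_{U_i}-\Id$.

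The circumcentered--reflection method (CRM) was introduced by Behling, Bello Cruz and Santos, first for two subspaces \cite{BBS1} and then for $m$ of them \cite{BBS2}. We describe it for an arbitrary sequence of indices $i_1,i_2,\ldots\in I$, as allowed in \cite{BOW1}. The \emph{sweep} of length $N$ from $x$ consists of the points
\[
x^{(0)}\coloneqq x,\qquad x^{(t)}\coloneqq R_{U_{i_t}}(x^{(t-1)}),\quad t=1,\ldots,N.
\]
Its \emph{circumcenter} $C_N(x)$ is specified by two requirements:

\smallskip
\noindent{\bf (a)} $C_N(x)\in W_N\coloneqq\aff\{x^{(0)},x^{(1)},\ldots,x^{(N)}\}$;

\noindent{\bf (b)} the distance $\|C_N(x)-x^{(t)}\|$ is the same for $t=0,1,\ldots,N$.
\smallskip

\noindent In \cite{BBS2} one has $N=m$ and $i_t=t$. It is shown there that, if $S\ne\emptyset$, the circumcenter is the point of $W_N$ closest to $P_S(x)$, and that its iterates converge linearly. That paper closes by asking, among other things, about circumcenters of other sizes, and it singles out the extension to inconsistent and non-affine problems as the main open task. For the Douglas--Rachford method, two disjoint affine subspaces had been treated in \cite{BM}.

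Later work on subspaces has mostly concerned linear rates, for general families of reflections \cite{BOW1,BOW2}, for blocks \cite{BBS3} and, in sharp form, for two subspaces \cite{Bello}. Steinerberger \cite{Ste} reflected through hyperplanes in random order, bounded the error of the average of the sweep by a condition number times $N^{-1/2}$, and asked for better ways of locating the center. All these estimates degenerate with the angles between the subspaces. There is one notable exception: for intersecting hyperplanes, the original circumcenter already equals $P_S(x)$, provided that each reflection moves the current point \cite[Section~4]{BBS3}.

This exactness is lost as soon as $c=2$, and repeating the cycle does not restore it. For the three coordinate axes of $\RR^3$ we have $R_{U_3}R_{U_2}R_{U_1}=\Id$. A cyclic sweep of any length then visits only three points, and their plane misses $S=\{0\}$ unless a coordinate of $x$ vanishes.

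We show that a \emph{random sweep}, in which $i_1,i_2,\ldots$ are independent and uniform in $I$, restores exactness for every family of affine subspaces. If $S=\emptyset$, a circumcenter may not exist, so we first extend its definition. Let
\[
H_t\coloneqq\{z: \|z-x^{(t)}\|=\|z-x^{(t-1)}\|\},\qquad
\widehat U_i\coloneqq\bigcap_{1\le t\le N,\ i_t=i}H_t ,
\]
an empty intersection being $\RR^n$. The \emph{least squares circumcenter} $\widehat C_N(x)$ is the minimizer of $\sum_{i}\dist(\cdot,\widehat U_i)^2$ nearest to $x$. It is computed from the sweep and its indices alone, it always exists, and it coincides with $C_N(x)$ when the latter exists.

Our main result, Theorem~\ref{main}, says that for almost every $x$
\begin{equation}\label{headline}
\PP\big(\widehat C_N(x)\ne P_{S^*}(x)\big)\le 3m^2\exp\Big(-\frac{N}{4mc^2}\Big).
\end{equation}
With the same probability of error, $C_N(x)$ exists if, and only if, $S\ne\emptyset$. A random initialization that costs $m$ projections extends the result to every $x$. Theorem~\ref{lower} gives a matching lower bound. Thus, the length of sweep needed to solve \eqref{problem} in one step with probability $1-\delta$ is, in the worst case,
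\[
\Theta\big(mc^2\log(m/\delta)\big),\qquad m\ge2,\quad c\ge1,\quad 0<\delta\le\tfrac1{12}.
\]

Finite termination is also known for Krylov-type accelerations of cyclic projections \cite{HR} and for extrapolation of the Douglas--Rachford method \cite{CL}. Those schemes are built on one fixed affine map. The general bound for such a map comes from the Cayley--Hamilton theorem, and here it allows about $mc$ full rounds, that is, $m^2c$ projections. A random sweep has no fixed map, and its length in \eqref{headline} is nearly linear in $m$. We stress that we count reflections, in exact arithmetic. We do not claim a cheaper linear solver: a method free to probe each $U_i$ at unrelated points can learn the whole family from $O(mc)$ projections. What \eqref{headline} shows is that a single orbit, generated with no feedback at all, is within a factor of order $c\log m$ of that count.

The proof treats linear spans as one treats the set of sites visited by a random walk. We adapt the concave profile argument of Lov\'asz and Simonovits \cite{LS} (see also \cite{MP}), with sums and intersections of subspaces in place of unions and intersections of sets. We also use a linear version of the identity between the probabilities of reaching a new site and of not returning, which goes back to Kac \cite{Kac} and to Dvoretzky and Erd\H{o}s \cite{DE}. What makes these tools applicable, and removes $n$ from the bound, is to regard the starting point as an indeterminate. The residuals with respect to one subspace then evolve within a space of dimension $c$ over a field of rational functions. Cover times of graphs \cite{AKLLR} and escape from subvarieties in linear groups \cite{EMO,BB} are related in spirit, but we do not use them.

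Section~\ref{sec:aux} contains this probabilistic argument. We apply it to CRM in Section~\ref{sec:conv}, prove sharpness in Section~\ref{sec:sharp}, and collect open questions in Section~\ref{sec:out}.

\section{On an auxiliary sequence of random subspaces}\label{sec:aux}

Throughout this section, $X$ is a finite-dimensional real affine space, $T_1,\ldots,T_m$ are affine bijections of $X$, and $j\in I$ is fixed. We are also given an affine map $f:X\to\RR^c$ such that
\begin{equation}\label{eigen}
f\circ T_j=\alpha f\quad\text{for some real }\alpha\ne0 .
\end{equation}
In the application, the $T_i$'s are the reflections and $f$ is the residual with respect to $U_j$.

Let $\KK$ be the field of real rational functions on $X$, and regard $f$ as a vector in $\KK^c$. Define $\sigma_i:\KK^c\to\KK^c$ by $\sigma_iF\coloneqq F\circ T_i$. This map applies a field automorphism of $\KK$ to each coordinate. It is not $\KK$-linear in general, but it permutes the $\KK$-subspaces of $\KK^c$ and preserves their dimensions, sums and intersections.

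For a word $\omega=(i_1,\ldots,i_t)$ over $I$, put $\sigma_\omega\coloneqq\sigma_{i_1}\cdots\sigma_{i_t}$, so that
\[
\sigma_\omega f=f\circ T_{i_t}\circ\cdots\circ T_{i_1}.
\]
The empty word gives the identity. We record the value of $f$ just before each use of the index $j$ by setting
\[
D(\omega)\coloneqq\spn_\KK\{\sigma_{i_1}\cdots\sigma_{i_{s-1}}f:\ 1\le s\le t,\ i_s=j\}.
\]
For the concatenation of two words, the definition gives
\begin{equation}\label{concat}
D(\omega\omega')=D(\omega)+\sigma_\omega D(\omega').
\end{equation}
Let $V$ be the $\KK$-span of all the vectors $\sigma_\omega f$. It is the smallest subspace that contains $f$ and is mapped onto itself by every $\sigma_i$, and $\dim V\le c$. In this section, dimensions are taken over $\KK$ and codimensions are relative to $V$.

Now let $i_1,i_2,\ldots$ be independent and uniform in $I$, and write
\[
f_t\coloneqq\sigma_{i_1}\cdots\sigma_{i_t}f,\qquad D_t\coloneqq D(i_1,\ldots,i_t),\qquad
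\varepsilon_t\coloneqq\PP(f\notin D_t),\qquad \ell\coloneqq2mc^2 .
\]
Since $\{0\}=D_0\subset D_1\subset\cdots\subset V$, the sequence $\{\varepsilon_t\}$ is nonincreasing. The next lemma gathers the facts we need about these objects.

\begin{lemma}\label{props}
With the notation above, the following hold.
\begin{description}
\item[(i)] $\EE\codim D_t\le c\,e^{-t/\ell}$ for all $t\ge0$;
\item[(ii)] $\varepsilon_t=\PP(f_t\notin D_t)=m\,(\EE\dim D_{t+1}-\EE\dim D_t)$ for all $t\ge0$;
\item[(iii)] $\sum_{t\ge0}\varepsilon_t\le mc$, and $\varepsilon_t\le\frac1{2c}\,e^{1-t/\ell}$ for all $t\ge\ell$;
\item[(iv)] $\PP(f_s\notin D_N)\le\varepsilon_s\,\varepsilon_{N-s}$ for $0\le s\le N$;
\item[(v)] $\PP(f_s\notin D_N\text{ for some }0\le s\le N)\le3m\,e^{-N/(2\ell)}$ for all $N\ge0$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (i)} For a subspace $Y\subset V$, let $\varphi_t(Y)\coloneqq\EE\codim(D_t+Y)$. We first derive two inequalities for these functions.

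Given subspaces $D,Y,Y'$ of $V$, the inclusion $D+(Y\cap Y')\subset(D+Y)\cap(D+Y')$ and the dimension formula yield
\[
\dim(D+Y+Y')+\dim\big(D+(Y\cap Y')\big)\le\dim(D+Y)+\dim(D+Y').
\]
Consequently,
\begin{equation}\label{super}
\varphi_t(Y)+\varphi_t(Y')\le\varphi_t(Y+Y')+\varphi_t(Y\cap Y').
\end{equation}
Next, put $Y_i\coloneqq\sigma_i^{-1}Y$ for $i\ne j$, and $Y_j\coloneqq\sigma_j^{-1}(Y+\KK f)$. By \eqref{concat},
\begin{equation}\label{first}
D_{t+1}+Y=\sigma_{i_1}\big(D(i_2,\ldots,i_{t+1})+Y_{i_1}\big).
\end{equation}
The subspace $D(i_2,\ldots,i_{t+1})$ is independent of $i_1$ and is distributed as $D_t$. Hence $\varphi_{t+1}(Y)=\frac1m\sum_i\varphi_t(Y_i)$. We also have $\varphi_{t+1}(Y)\le\varphi_t(Y)$, because $D_t\subset D_{t+1}$. Averaging these two relations, we get
\begin{equation}\label{lazy}
\varphi_{t+1}(Y)\le\frac1{2m}\sum_{i\in I}\big[\varphi_t(Y)+\varphi_t(Y_i)\big].
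\end{equation}

Let
\[
\theta\coloneqq\frac{\pi}{2c+1},\qquad h(k)\coloneqq\frac{\sin(k\theta)}{\sin(c\theta)},\qquad\lambda\coloneqq1-\frac{1-\cos\theta}{m}.
\]
The sequence $h(0),\ldots,h(c+1)$ is concave and nondecreasing, with $h(0)=0$ and $h(c)=h(c+1)=1$. Moreover, $h(k-1)+h(k+1)=2h(k)\cos\theta$. We claim that
\begin{equation}\label{profile}
\varphi_t(Y)\le c\,\lambda^t\,h(\codim Y)\quad\text{for every subspace }Y\subset V.
\end{equation}
For $t=0$ this is the inequality $k\le c\,h(k)$ for $0\le k\le c$, which follows from concavity.

Assume \eqref{profile} for some $t$, and write $a\coloneqq c\lambda^t$. Let $k\coloneqq\codim Y$. We may suppose that $k\ge1$, since $\varphi_{t+1}(V)=0$. Each $Y_i$ has codimension at most $k$, so each bracket in \eqref{lazy} is at most $2a\,h(k)$. Let us show that one of the brackets is at most $a[h(k-1)+h(k+1)]$.

If $f\notin Y$, then $\codim Y_j=k-1$. The bracket with $i=j$ is thus at most $a[h(k)+h(k-1)]$, which suffices because $h(k)\le h(k+1)$.

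If $f\in Y$, then $Y_i=\sigma_i^{-1}Y$ for all $i\in I$. As $Y\ne V$, the minimality of $V$ provides an index $i$ with $Y_i\ne Y$. These two subspaces have the same dimension, so $Y+Y_i$ and $Y\cap Y_i$ have codimensions $k-b$ and $k+b\le c$ for some integer $b\ge1$. From \eqref{super}, the induction hypothesis and concavity,
\[
\varphi_t(Y)+\varphi_t(Y_i)\le a[h(k-b)+h(k+b)]\le a[h(k-1)+h(k+1)].
\]

In both cases, \eqref{lazy} gives
\[
\varphi_{t+1}(Y)\le\frac{a}{2m}\big[2(m-1)+2\cos\theta\big]h(k)=a\lambda\,h(k),
\]
and \eqref{profile} is proved. Taking $Y=\{0\}$, we obtain $\EE\codim D_t\le c\lambda^t$. Finally, $\sin u\ge3u/\pi$ on $[0,\pi/6]$, so
\[
1-\cos\theta=2\sin^2(\theta/2)\ge\frac{9}{2(2c+1)^2}\ge\frac1{2c^2}.
\]
Therefore $0\le\lambda\le1-1/\ell\le e^{-1/\ell}$.

\medskip
\noindent{\bf (ii)} We compute $\EE\dim D_{t+1}-\EE\dim D_t$ in two ways. Looking at the last index, $\dim D_{t+1}-\dim D_t$ equals $1$ if $i_{t+1}=j$ and $f_t\notin D_t$, and equals $0$ otherwise. Its expectation is $\frac1m\PP(f_t\notin D_t)$.

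Looking at the first index, we use \eqref{first} with $Y=\{0\}$. Then $Y_i=\{0\}$ for $i\ne j$, while $Y_j=\KK f$ by \eqref{eigen}. So, with $D'\coloneqq D(i_2,\ldots,i_{t+1})$, the difference $\dim D_{t+1}-\dim D'$ equals $1$ if $i_1=j$ and $f\notin D'$, and equals $0$ otherwise. Its expectation is $\varepsilon_t/m$, and $\EE\dim D'=\EE\dim D_t$.

\medskip
\noindent{\bf (iii)} Summing (ii) gives $\sum_t\varepsilon_t\le m\dim V\le mc$. For $t\ge\ell$, the monotonicity of $\{\varepsilon_t\}$, together with (ii) and (i), implies
\[
\ell\,\varepsilon_t\le\sum_{s=t-\ell}^{t-1}\varepsilon_s=m\,(\EE\dim D_t-\EE\dim D_{t-\ell})\le m\,\EE\codim D_{t-\ell}\le mc\,e^{1-t/\ell}.
\]
It remains to divide by $\ell=2mc^2$.

\medskip
\noindent{\bf (iv)} Let $\omega\coloneqq(i_1,\ldots,i_s)$ and $\omega'\coloneqq(i_{s+1},\ldots,i_N)$. We have $f_s=\sigma_\omega f$ and, by \eqref{concat}, $D_N=D_s+\sigma_\omega D(\omega')$. Thus $f_s\notin D_N$ forces both $f_s\notin D_s$ and $f\notin D(\omega')$. The first event depends only on $\omega$ and the second only on $\omega'$, so they are independent. Their probabilities are $\varepsilon_s$, by (ii), and $\varepsilon_{N-s}$.

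\medskip
\noindent{\bf (v)} If $N<2\ell$, the stated bound exceeds $1$. Let $N\ge2\ell$. One of the numbers $s$ and $N-s$ is at least $\lceil N/2\rceil\ge\ell$. Hence, by (iv) and (iii), the probability in question is at most
\[
\sum_{s=0}^N\varepsilon_s\varepsilon_{N-s}\le2\,\varepsilon_{\lceil N/2\rceil}\sum_{s\ge0}\varepsilon_s\le2\cdot\frac{e^{1-N/(2\ell)}}{2c}\cdot mc\le3m\,e^{-N/(2\ell)}.\qedhere
\]
\end{proof}

Item (i) alone would bound the probability in (v) by $c\,e^{-N/\ell}$. The purpose of items (ii)--(iv) is to remove the factor $c$, which would cost a superfluous $\log c$ in the length of the sweep.

We now return from rational functions to real vectors. For $x\in X$ and a word $(i_1,\ldots,i_N)$, write $x^{(t)}\coloneqq T_{i_t}\cdots T_{i_1}(x)$, so that $f_t(x)=f(x^{(t)})$.

\begin{lemma}\label{special}
There is a Lebesgue null set $Z\subset X$ with the following property. For every $x\in X\setminus Z$, every word $(i_1,\ldots,i_N)$ and every $0\le s\le N$,
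\[
f_s\in D_N\quad\Longleftrightarrow\quad f(x^{(s)})\in\spn_\RR\{f(x^{(t-1)}):\ 1\le t\le N,\ i_t=j\}.
\]
\end{lemma}

\begin{proof}
There are countably many vectors $\sigma_\omega f$, and their entries are polynomials on $X$. Consider all minors of all matrices whose columns are finitely many of these vectors. Let $Z$ be the union of the zero sets of those minors that do not vanish identically. It is a countable union of null sets. For $x\notin Z$, the rank over $\KK$ of any such matrix equals the rank over $\RR$ of its value at $x$. Membership in a span is an equality of two ranks, so the claim follows.
\end{proof}

\section{One-step convergence of the circumcentered--reflection method}\label{sec:conv}

We begin with a deterministic condition under which a sweep solves problem \eqref{problem}. Denote by $L_i\coloneqq(U_i-U_i)^\perp$ the normal space of $U_i$, so that $\dim L_i\le c$, and let $L\coloneqq L_1+\cdots+L_m$. Fix $u_i\in U_i$. The residual
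\[
r_i(z)\coloneqq z-P_{U_i}(z)=P_{L_i}(z-u_i)
\]
is an affine map of $\RR^n$ onto $L_i$, and it satisfies
\begin{equation}\label{residual}
R_{U_i}=\Id-2r_i,\qquad r_i\circ R_{U_i}=-r_i .
\end{equation}
The function $\frac12\sum_i\|r_i(z)\|^2$ is a linear least squares objective with gradient $\sum_ir_i(z)$. So $S^*$ is the zero set of $\sum_ir_i$, and it is a translate of $L^\perp$. In particular,
\begin{equation}\label{fiber}
S^*\cap(x+L)=\{P_{S^*}(x)\}\quad\text{for every }x\in\RR^n.
\end{equation}

For a sweep of length $N$, let
\[
E_i\coloneqq\spn\{r_i(x^{(t-1)}):\ 1\le t\le N,\ i_t=i\}\subset L_i,\qquad E\coloneqq E_1+\cdots+E_m .
\]
By \eqref{residual}, $E_i$ is spanned by the steps taken with index $i$. Therefore $W_N=x+E$. We call the sweep \emph{saturated} if
\[
r_i(x^{(s)})\in E_i\quad\text{for all }i\in I\text{ and all }s=0,\ldots,N.
\]

\begin{lemma}\label{saturated}
Consider a sweep of length $N$ from $x\in\RR^n$, with any indices. Then:
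\begin{description}
\item[(i)] $\widehat U_i=u_i+E_i^\perp\supset U_i$, and $z-P_{\widehat U_i}(z)=P_{E_i}(r_i(z))$ for all $z\in\RR^n$;
\item[(ii)] $\widehat C_N(x)$ is well defined and lies in $W_N$. The circumcenter $C_N(x)$ exists if, and only if, $\bigcap_i\widehat U_i\ne\emptyset$, and then it is unique and equals $\widehat C_N(x)$;
\item[(iii)] if the sweep is saturated, then $\widehat C_N(x)=P_{S^*}(x)$, and $C_N(x)$ exists if, and only if, $S\ne\emptyset$;
\item[(iv)] every continuation of a saturated sweep is saturated.
\end{description}
\end{lemma}

\begin{proof}
{\bf (i)} Let $i_t=i$. The midpoint of $x^{(t-1)}$ and $x^{(t)}$ lies in $U_i$, and their difference is $2r_i(x^{(t-1)})\in L_i$. Hence $H_t=\{z:\langle z-u_i,r_i(x^{(t-1)})\rangle=0\}$, also when the two points coincide. Intersecting over $t$ gives $\widehat U_i=u_i+E_i^\perp$. The other statements follow from $E_i\subset L_i$.

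\medskip
\noindent{\bf (ii)} By (i), we are minimizing $\sum_i\|P_{E_i}(z-u_i)\|^2$. The minimizers of this least squares objective form a translate $\widehat S$ of $\bigcap_iE_i^\perp=E^\perp$. So $\widehat C_N(x)=P_{\widehat S}(x)$ is the only point of $\widehat S\cap(x+E)=\widehat S\cap W_N$. The points equidistant to the whole sweep form the set $\bigcap_tH_t=\bigcap_i\widehat U_i$, and this set equals $\widehat S$ if it is nonempty.

\medskip
\noindent{\bf (iii)} Since $r_i$ is affine, saturation gives
\begin{equation}\label{closed}
r_i(W_N)\subset E_i\quad\text{for all }i\in I.
\end{equation}
Let $p\coloneqq\widehat C_N(x)\in W_N$. From (i) and \eqref{closed}, $p-P_{\widehat U_i}(p)=r_i(p)$ for every $i$. The optimality condition $\sum_i(p-P_{\widehat U_i}(p))=0$ thus becomes $\sum_ir_i(p)=0$, that is, $p\in S^*$. As $p\in x+L$, \eqref{fiber} shows that $p=P_{S^*}(x)$.

If $C_N(x)$ exists, then $p\in\widehat U_i$ for all $i$. Hence all $r_i(p)$ vanish and $p\in S$. The converse follows from (ii), because $S\subset\bigcap_i\widehat U_i$.

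\medskip
\noindent{\bf (iv)} By \eqref{residual} and \eqref{closed}, every $R_{U_i}$ maps $W_N$ into itself. All later points of the sweep therefore lie in $W_N$. By \eqref{closed}, their residuals lie in the spaces $E_i$, which cannot shrink when the sweep is continued.
\end{proof}

Combining this lemma with Section~\ref{sec:aux} gives our main theorem. The reader may keep in mind the case $X=\RR^n$.

\begin{theorem}\label{main}
Let $U_1,\ldots,U_m\subset\RR^n$ be nonempty affine subspaces of codimension at most $c$, and let $X\subset\RR^n$ be a nonempty affine subspace with $X+L=X$. For almost every $x\in X$ and every $N\ge0$, with probability at least
\[
1-3m^2\exp\Big(-\frac N{4mc^2}\Big),
\]
the random sweep from $x$ has the following properties for all $N'\ge N$:
\begin{description}
\item[(i)] if $S\ne\emptyset$, then $C_{N'}(x)=\widehat C_{N'}(x)=P_S(x)$;
\item[(ii)] if $S=\emptyset$, then $C_{N'}(x)$ does not exist and $\widehat C_{N'}(x)=P_{S^*}(x)$.
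\end{description}
The least $N$ for which these properties hold has expectation at most $1+4mc^2\big(1+\ln(3m^2)\big)$.
\end{theorem}

\begin{proof}
By \eqref{residual}, each $R_{U_i}$ restricts to an affine bijection $T_i$ of $X$. Fix $j\in I$, identify $L_j$ with a subspace of $\RR^c$, and let $f$ be the restriction of $r_j$ to $X$. Then \eqref{eigen} holds with $\alpha=-1$. By Lemmas \ref{props}(v) and \ref{special}, there is a null set $Z_j\subset X$ such that, for $x\in X\setminus Z_j$,
\[
\PP\big(r_j(x^{(s)})\notin E_j\text{ for some }0\le s\le N\big)\le3m\,e^{-N/(4mc^2)} .
\]
For $x$ outside $Z_1\cup\cdots\cup Z_m$, we add these bounds over $j$. The sweep of length $N$ then fails to be saturated with probability at most $3m^2e^{-N/(4mc^2)}$. Statements (i) and (ii) now follow from Lemma~\ref{saturated}. The expectation is at most
\[
\sum_{N\ge0}\min\{1,3m^2e^{-N/(4mc^2)}\}\le1+\int_0^\infty\min\{1,3m^2e^{-t/(4mc^2)}\}\,dt,
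\]
and the integral equals $4mc^2(1+\ln(3m^2))$.
\end{proof}

By Lemma~\ref{special}, outside the null set saturation depends on the indices but not on $x$. A sequence of indices that saturates for one such point therefore does so for almost all points. Note also that both outcomes of the feasibility test can be certified. If $C_N(x)$ does not exist, then $S=\emptyset$ by Lemma~\ref{saturated}(i)--(ii). If it exists and lies in every $U_i$, then it equals $P_S(x)$ by \eqref{fiber}.

The exceptional starting points can be avoided without changing the solution.

\begin{corollary}\label{every}
Let $x\in\RR^n$ be arbitrary. Draw independent standard Gaussian vectors $\xi_1,\ldots,\xi_m\in\RR^n$, independent of the indices, and put
\[
y\coloneqq x+\sum_{i\in I}\big(\xi_i-P_{U_i}(\xi_i)\big).
\]
Let $0<\delta<1$ and $N\ge4mc^2\ln(3m^2/\delta)$. Then, with probability at least $1-\delta$, we have $\widehat C_N(y)=P_{S^*}(x)$, and $C_N(y)$ exists if, and only if, $S\ne\emptyset$.
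\end{corollary}

\begin{proof}
The map $(\xi_1,\ldots,\xi_m)\mapsto y$ is affine and onto $X\coloneqq x+L$. So $y$ has a density on $X$, and it almost surely avoids the null set of Theorem~\ref{main}. Since $y+L=x+L$, \eqref{fiber} gives $P_{S^*}(y)=P_{S^*}(x)$.
\end{proof}

In the consistent case, subspaces of small dimension are as favorable as those of small codimension.

\begin{corollary}\label{smalldim}
If $S\ne\emptyset$, then Theorem~\ref{main} and Corollary~\ref{every} remain valid under the weaker assumption that $\min\{\codim U_i,\,1+\dim U_i\}\le c$ for all $i\in I$.
\end{corollary}

\begin{proof}
We show that, for each $j$ and almost every $x\in X$, the inclusion $P_{U_j}(W_N)\subset W_N$ fails with probability at most $3m\,e^{-N/(4mc^2)}$. If $\codim U_j\le c$, this is contained in the proof of Theorem~\ref{main}, since $r_j(W_N)\subset E_j$ implies the inclusion.

Otherwise, take affine coordinates on $U_j$ and let $f(z)\coloneqq(1,P_{U_j}(z))\in\RR^{1+\dim U_j}\subset\RR^c$. Then \eqref{eigen} holds with $\alpha=1$. By Lemmas \ref{props}(v) and \ref{special}, outside an event of the stated probability, every $P_{U_j}(x^{(s)})$ with $s\le N$ is an affine combination of the points
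\[
P_{U_j}(x^{(t-1)})=\tfrac12\big(x^{(t-1)}+x^{(t)}\big)\in W_N,\qquad t\le N,\quad i_t=j.
\]
This again gives the inclusion.

If all $m$ inclusions hold, then $W_N$ contains the cyclic projections started at $x$. Being closed, it contains their limit $P_S(x)$ \cite[Chapter~9]{Deutsch}. Since $P_S(x)$ is equidistant to all points of any sweep from $x$, it equals $C_{N'}(x)$ for every $N'\ge N$. The remaining arguments are unchanged.
\end{proof}

\section{On the sharpness of the analysis}\label{sec:sharp}

We first show that the length of the sweep cannot be reduced, even for linear subspaces.

\begin{theorem}\label{lower}
For all $m\ge2$ and $c\ge1$, there are linear subspaces $U_1,\ldots,U_m$ of $\RR^{mc}$, each of codimension $c$, such that for almost every $x$ and every $N\ge0$ the random sweep satisfies
\[
\PP\big(C_N(x)=P_S(x)\big)\le\exp\Big(-\frac m3\,e^{-9N/(mc^2)}\Big).
\]
\end{theorem}

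\begin{proof}
Let $v_0,\ldots,v_{2c-1}$ be an orthonormal basis of $\RR^{2c}$, and extend it to all integer indices by $v_{k+2c}=-v_k$. Let $A$ be the linear map that exchanges $v_{2l}$ and $v_{2l+1}$ for all $l\in\ZZ$, and let $B$ be the one that exchanges $v_{2l-1}$ and $v_{2l}$. Both are reflections through subspaces of codimension $c$. If $z$ is fixed by both, then $\langle z,v_k\rangle$ does not depend on $k$, and so $z=0$.

Put $g\coloneqq\lfloor m/2\rfloor\ge m/3$. Split $\RR^{mc}$ into $g$ blocks $\RR^{2c}$ and, if $m$ is odd, one further block $\RR^c$. For $a=1,\ldots,g$, let $R_{U_{2a-1}}$ and $R_{U_{2a}}$ act as $A$ and $B$ on block $a$, and as the identity on the other blocks. If $m$ is odd, let $R_{U_m}$ change the sign of the last block. Then $S=\{0\}$.

Define operators $w_k$, $k\in\ZZ$, by $w_0=\Id$, $w_{2l+1}=Aw_{2l}$ and $w_{2l}=Bw_{2l-1}$. Then $\{Aw_k,Bw_k\}=\{w_{k-1},w_{k+1}\}$ and $w_kv_0=v_k$. Let $J\coloneqq\{-c+1,\ldots,c\}$. The $2c$ vectors $w_ky$, $k\in J$, are linearly independent for $y=v_0$. Their determinant is a polynomial in $y$, so they are independent for almost every $y$. Fix $x$ whose components $y_1,\ldots,y_g$ in the first $g$ blocks all have this property.

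The component of $x^{(t)}$ in block $a$ is $w_{k_t}y_a$. Here $k_0=0$, and $k_t$ moves by $\pm1$ with equal probabilities when $i_t\in\{2a-1,2a\}$, and stays put otherwise. If $k_t\in J$ for all $t\le N$, then linear independence shows that no affine combination of these components vanishes. In that case $0\notin W_N$, and so $C_N(x)\ne P_S(x)$.

Let $\theta\coloneqq\pi/(2c+1)$ and $\psi(k)\coloneqq\sin((k+c)\theta)$. This function vanishes at $-c$ and $c+1$, satisfies $0<\psi\le\psi(0)$ on $J$, and obeys $\psi(k-1)+\psi(k+1)=2\psi(k)\cos\theta$. Consider a simple random walk started at $0$ and stopped on leaving $J$. By induction, the expected value of $\psi$ after $\nu$ steps is $\psi(0)\cos^\nu\theta$. The walk therefore stays in $J$ for $\nu$ steps with probability at least $\cos^\nu\theta$.

Now condition on the block chosen at each time, and let $\nu_a$ be the number of times $t\le N$ at which block $a$ is chosen. The $g$ walks are then independent. The conditional probability that all of them leave $J$ is at most
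\[
\prod_{a=1}^g(1-\cos^{\nu_a}\theta)\le\exp\Big(-\sum_{a=1}^g\cos^{\nu_a}\theta\Big)\le\exp\big(-g\cos^{N/g}\theta\big),
\]
by convexity and because $\sum_a\nu_a\le N$. Since $\cos\theta\ge\frac12$, we have
\[
-\ln\cos\theta\le2(1-\cos\theta)\le\theta^2\le3/c^2 .
\]
Together with $g\ge m/3$, this proves the theorem.
\end{proof}

Let $N^*(m,c,\delta)$ be the least $N$ such that $\PP(\widehat C_N(x)=P_{S^*}(x))\ge1-\delta$ for every $n$, every family of $m$ affine subspaces of codimension at most $c$ in $\RR^n$, and almost every $x$.

\begin{corollary}
For $m\ge2$, $c\ge1$ and $0<\delta\le\frac12$,
\[
\frac{mc^2}{9}\ln\frac m{6\delta}\ \le\ N^*(m,c,\delta)\ \le\ \Big\lceil4mc^2\ln\frac{3m^2}\delta\Big\rceil .
\]
For $\delta\le\frac1{12}$, both sides are within an absolute constant factor of $mc^2\ln(m/\delta)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{main}. The lower bound follows from Theorem~\ref{lower} and the inequality $1-\delta\ge e^{-2\delta}$. If $\delta\le\frac1{12}$, then $m/\delta\ge24$. This gives $\ln\frac m{6\delta}\ge\frac25\ln\frac m\delta$, while $\ln\frac{3m^2}\delta\le2\ln\frac m\delta$.
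\end{proof}

Finally, the random order cannot be replaced by a periodic one, and the null set in Theorem~\ref{main} cannot be removed.

\begin{proposition}\label{needed}
The following hold.
\begin{description}
\item[(i)] Let $m\ge3$ and let $i_1,i_2,\ldots$ be any periodic sequence in $I$. There are linear subspaces $U_1,\ldots,U_m$ of some $\RR^n$ such that, for almost every $x$, $C_N(x)\ne P_S(x)$ for all $N$.
\item[(ii)] There are $m$ linear hyperplanes in $\RR^{m+1}$ and a point $x$ for which the random sweep needs $m^2(m+1)/2$ reflections, on average, to achieve $C_N(x)=P_S(x)$.
\end{description}
\end{proposition}

\begin{proof}
{\bf (i)} Let $q$ be the period, and choose an odd prime $p$ with $2p>q$. The maps $v\mapsto\pm v+b$ of $(\ZZ/p\ZZ)^2$ form a group $G$ with $2p^2$ elements, each of order at most $p$. It is generated by the three involutions
\[
\gamma_1(v)=-v,\qquad\gamma_2(v)=(1,0)-v,\qquad\gamma_3(v)=(0,1)-v .
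\]
Put $\gamma_i\coloneqq\gamma_3$ for $i>3$. Let $G$ act on $\RR^G$ by left translation, and let $U_i$ be the subspace fixed by $\gamma_i$. Then $R_{U_i}(x)=\gamma_ix$ and $P_S(x)=|G|^{-1}\sum_{\gamma\in G}\gamma x$.

The vectors $\gamma x$, $\gamma\in G$, are linearly independent when $x$ is a coordinate vector, and hence for almost every $x$. For such $x$, the point $P_S(x)$ is not in the span of any proper subfamily. The product of the reflections over one period has order at most $p$, so the sweep visits at most $qp<|G|$ of these vectors. Thus $P_S(x)\notin W_N$ for all $N$.

\medskip
\noindent{\bf (ii)} Let $U_i\coloneqq\{z\in\RR^{m+1}:z_i=z_{i+1}\}$, and let $x$ be the first coordinate vector $e_1$. The reflection $R_{U_i}$ exchanges coordinates $i$ and $i+1$. Hence $x^{(t)}=e_{k_t}$, where $k_t$ is a walk on $\{1,\ldots,m+1\}$ that moves to each neighbor with probability $1/m$. All coordinates of $P_S(x)$ equal $1/(m+1)$. So $P_S(x)\in W_N$, or equivalently $C_N(x)=P_S(x)$, exactly when the walk has reached $m+1$. The expected time $\tau_k$ to go from $k$ to $k+1$ satisfies $\tau_1=m$ and $\tau_k=m+\tau_{k-1}$. The total is $\sum_{k=1}^mmk=m^2(m+1)/2$.
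\end{proof}

\section{Outlook}\label{sec:out}

We have determined, up to an absolute constant, how many random reflections one circumcenter needs in order to solve the best approximation problem for affine subspaces, consistent or not. Several questions remain.

Section~\ref{sec:aux} uses only the invertibility of the maps $T_i$ and condition \eqref{eigen}. It therefore applies as well to the relaxed projections $\Id-\beta r_i$ with $\beta\ne1$. Plain projections are not invertible, and we do not know whether their random orbits obey a similar law.

The factor $c^2$ in Theorem~\ref{lower} is caused by backtracking: alternating the two reflections of each block would solve that example with $mc$ reflections. On the other hand, Proposition~\ref{needed}(i) rules out periodic orders in general. It would be interesting to know whether some random order with dependent indices, still chosen without looking at the subspaces, comes close to $mc$ reflections for all families.

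Lastly, our results concern exact ranks. The angles must reappear in the conditioning of the bisectors, and hence in the working precision. A quantitative form of Lemma~\ref{props} would measure this effect. It would also be a first step toward superlinear convergence of random sweeps for smooth manifolds of higher codimension.

\end{document}
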